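# A universal rate function for overlap profiles in balanced Deep Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two replicas of a balanced Deep Boltzmann Machine with Ising spins, Gaussian couplings and no external field, at any temperature below the annealed region. We compute the quenched probability that their overlap follows a prescribed smooth profile across the layers, when first the width $n$ and then the depth $K$ tend to infinity. The profile has amplitude of order $1/K$ around an interior point of the support of the Parisi measure where its density is positive. The probability decays at speed $n/K^4$. Up to two explicit scale factors, its rate function depends neither on the temperature nor on the chosen point. It is the least action of a foliation of a strip having the profile as a leaf. For small profiles it is a non-local quadratic form with symbol $|k|^3$. For large profiles it has the order of $\int|f'|^{5/2}$.

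**Keywords:** spin glasses, Boltzmann machines, replica symmetry breaking, large deviations.

## 1 Introduction and results

Alberici, Barra, Contucci and Mingione [1] bounded the pressure of a Deep Boltzmann Machine (DBM) from below by that of decoupled Sherrington–Kirkpatrick (SK) models, and deduced an annealed region. Their analysis was extended to every depth in [2]. The pressure is now known at all temperatures [6, 7]. For a *balanced* machine, where every neuron receives the same total coupling variance, it equals the SK pressure [5, 7].

The pressure of a balanced machine therefore does not see its depth. Depth appears in the term that the interpolation of [1] discards, a sum of squared differences between overlaps of adjacent layers. This leads to the question studied here: how much free energy does it cost to make the overlap vary along the machine?

In the glassy phase the overlap can take a continuum of values [18], and the physics literature offers two descriptions of its slow variations. Gaussian replica field theory gives propagators with a $|k|^{-3}$ singularity at intermediate overlaps [10], which points to a lower critical dimension $3$. Franz, Parisi and Virasoro [13] found a local cost $|\nabla q|^{5/2}$, which points to $5/2$ (see also [3]). Both rest on the replica method.

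We show that, for the balanced DBM, the two exponents belong to the two ends of a single functional. For a smooth profile $f$ of amplitude $1/K$, around a point where the Parisi density is positive, the cost per unit width is asymptotically an explicit constant times $K^{-4}\mathcal I(f)$, where
$$\mathcal I(f)=\inf_\Phi\iint\Big(\Phi_x^2\,\Phi_t+\frac{\Phi_{xxt}^2}{\Phi_t}\Big)\,dx\,dt .$$
The infimum runs over increasing families of profiles $\Phi(\cdot,t)$ that start flat, pass through $f$ and end flat (Theorem 1). An ordinary gradient-squared stiffness would give order $K^{-3}$, so it is absent. The functional has symbol $|k|^3$ at small amplitude and grows with the power $5/2$ at large amplitude (Theorem 2). We have not found $\mathcal I$ in the literature. The width always tends to infinity before the depth, and we make no claim about correlation functions.

We use four results from the literature, the first three of which are recent preprints:

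- Lopatto's description of the Parisi measure [18];
- the pressure of balanced models [7];
- the Hopf formula for non-convex vector models [6];
- the generalized TAP correction [9].

Halving the Parisi parameter for two coupled replicas is an idea from [12, 22]. The construction by orthogonal increments follows [11, 19, 20], with species-dependent speeds as in [15]. The use of many orthogonal replicas comes from [21].

Section 2 contains the definitions and the statements. Sections 3 and 4 bound the cost from below and from above by two variational problems. Section 5 shows that their values agree. Section 6 treats small and large profiles.

## 2 Definitions

**Definition 1.** Let $n$ be even and $K\ge2$. The layers $L_0,\dots,L_K$ have sizes $\pi_pn$, where $\pi_0=\pi_K=\frac12$ and $\pi_p=1$ otherwise. With $N=Kn$ and i.i.d. standard Gaussian couplings $J_{ij}$, set
$$H(\sigma)=\sum_{p=0}^{K-1}\frac1{\sqrt{2n\pi_p\pi_{p+1}}}\sum_{(i,j)\in L_p\times L_{p+1}}J_{ij}\sigma_i\sigma_j,\qquad Z=\sum_{\sigma\in\{\pm1\}^N}e^{\beta H(\sigma)} .$$
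The overlaps of $\sigma,\sigma'\in\mathbb R^N$ are $q_p(\sigma,\sigma')=|L_p|^{-1}\sum_{i\in L_p}\sigma_i\sigma'_i$.

This is the machine of [1] with equal widths, with its two ends adjusted to make it balanced. It belongs to the class studied in [2].

Write $\nabla g_p=g_{p+1}-g_p$ and $(Ag)_p=\frac12(g_{p-1}+g_{p+1})$, with $g_{-1}=g_1$ and $g_{K+1}=g_{K-1}$. Then
$$\sum_p\pi_p\,g_p\,(h-Ah)_p=\tfrac12\sum_p\nabla g_p\nabla h_p .\tag{1}$$
A coupling between adjacent layers $L_p$ and $L_{p'}$ has variance $A_{pp'}/|L_{p'}|$, and
$$\mathbb EH(\sigma)H(\sigma')=\frac n2\sum_pq_pq_{p+1}=\frac n2\sum_p\pi_pq_p^2-\frac n4\sum_p(\nabla q_p)^2 .\tag{2}$$

**The Parisi solution.** For a measurable $\kappa:[0,1]\to[0,1]$, let $\Psi_\kappa(t,h)$ and $X^\kappa$ solve
$$\partial_t\Psi_\kappa+\tfrac{\beta^2}2\big(\Psi_\kappa''+\kappa\,\Psi_\kappa'^2\big)=0,\quad\Psi_\kappa(1,h)=\log2\cosh h,\qquad dX^\kappa=\beta^2\kappa\Psi_\kappa'\,dt+\beta\,dW,\quad X_0^\kappa=0 .$$
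Primes on $\Psi$ denote derivatives in $h$. Set
$$\Gamma_\kappa(t)=\mathbb E\,\Psi_\kappa'(t,X_t^\kappa)^2,\qquad\mathcal P(\kappa)=\Psi_\kappa(0,0)-\tfrac{\beta^2}2\int_0^1t\,\kappa\,dt .$$
Each $h$-derivative of $\Psi_\kappa$ is bounded uniformly in $\kappa$, and $\Gamma_\kappa$ depends continuously on $\kappa\in L^1$. These standard facts do not require $\kappa$ to be monotone [11, 16].

Let $\zeta$ be the distribution function minimizing $\mathcal P$, and let $P=\mathcal P(\zeta)$. We omit the index $\kappa$ when $\kappa=\zeta$. By [7, Section 9],
$$\lim_{n\to\infty}n^{-1}\mathbb E\log Z=KP .\tag{3}$$

Assume $\beta>1$. By [18, Theorem 1.1], the measure $d\zeta$ has support $[0,q_*]$, with $0<q_*<1$. It consists of a density $\zeta'\in C^\infty[0,q_*]$ and an atom at $q_*$. The optimality conditions [17] give
$$\Gamma(t)=t\ \text{ on }[0,q_*],\qquad\int_0^1(\kappa-\zeta)(\Gamma(t)-t)\,dt\ge0\ \text{ for every distribution function }\kappa.\tag{4}$$
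Put $M_t=\Psi'(t,X_t)$, $\chi_t=\Psi''(t,X_t)>0$ and $\bar\chi(t)=\mathbb E\chi_t$. By Itô's formula, $dM=\beta\chi\,dW$ and $\chi$ has drift $-\beta^2\zeta\chi^2$. Hence
$$\beta^2\,\mathbb E\chi_t^2=1,\qquad\bar\chi'=-\zeta\qquad\text{on }[0,q_*).\tag{5}$$

We fix $q\in(0,q_*)$ with $\rho:=\zeta'(q)>0$. Such points form a dense open subset of $(0,q_*)$. Set
$$w=\mathbb E\chi_q^3,\qquad\delta=\frac1{2\beta^2\sqrt{\rho w}\,K},\qquad c_K=\frac{\beta^2\rho\,\delta^3}{4K}=\frac{K^{-4}}{32\,\beta^4\rho^{1/2}w^{3/2}} .\tag{6}$$

Let $\mathcal C$ be the set of functions on $[0,1]$ whose even $2$-periodic extension is smooth.

**Definition 2.** For $E\subset\mathbb R^{K+1}$, let $Z_2(E)$ be the sum of $e^{\beta H(\sigma)+\beta H(\sigma')}$ over the pairs with $(q_p(\sigma,\sigma'))_p\in E$. The *cost* of $f\in\mathcal C$ at precision $\varepsilon$ is
$$I_{n,K}(f,\varepsilon)=-\frac1n\,\mathbb E\log\frac{Z_2(E_\varepsilon)}{Z^2},\qquad E_\varepsilon=\big\{u:\ |u_p-q-\delta f(p/K)|\le\varepsilon\delta\ \text{ for all }p\big\}.$$

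**Definition 3.** A *foliation* is a continuous function $\Phi(x,t)$ on $[0,1]\times[t_-,t_+]$ that is smooth on each of finitely many closed time slabs covering its domain, with $\Phi(\cdot,t)\in\mathcal C$ and $\Phi_t>0$. Its action is
$$\mathcal A(\Phi)=\iint\Big(\Phi_x^2\Phi_t+\frac{\Phi_{xxt}^2}{\Phi_t}\Big)dx\,dt .$$
Let $S(f)$ be the infimum of $\mathcal A$ over the foliations that start at $f$ and end at a constant. Set $\mathcal I(f)=S(f)+S(-f)$.

The action is invariant under reparametrizations of $t$ and under $(\Phi,t)\mapsto(-\Phi,-t)$.

**Theorem 1.** *Let $\beta>1$, let $q\in(0,q_*)$ satisfy $\zeta'(q)>0$, and let $f\in\mathcal C$. Then*
$$\lim_{\varepsilon\to0}\ \lim_{K\to\infty}\ \lim_{n\to\infty}\ K^4\,I_{n,K}(f,\varepsilon)=\frac{\mathcal I(f)}{32\,\beta^4\rho^{1/2}w^{3/2}},$$
*where each of the two inner limits is read as either an upper or a lower limit.*

**Theorem 2.** *Let $f=f_0+\sum_{j\ge1}f_j\sqrt2\cos(\pi jx)\in\mathcal C$. Then*
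$$\lim_{s\to0}\frac{\mathcal I(sf)}{s^2}=2\sum_{j\ge1}(\pi j)^3f_j^2 .$$
*Moreover, there are absolute constants $0<c<C$ such that the lower and upper limits of $s^{-5/2}\,\mathcal I(sf)$, as $s\to\infty$, lie between $c\int|f'|^{5/2}$ and $C\int|f'|^{5/2}$.*

## 3 A lower bound for the cost of a profile

The bound is expressed through the following dual problem.

**Definition 4.** A *trial function* for $f$ is a function $b(x,\tau)\ge f(x)$ on $[0,1]\times[\tau_0,\infty)$ that is nondecreasing in $\tau$, uniformly Lipschitz in $x$, and equal to $\tau$ for large $\tau$. For $r\ge f(x)$ set
$$\Theta(x,r)=\tau_0+|\{\tau:b(x,\tau)\le r\}|,\qquad Y(x,r)=\int_r^\infty(\Theta(x,r')-r')\,dr' .$$
Define
$$\mathcal D_f(b)=\int_0^1\Big[\int_{\tau_0}^\infty(2f'b_x-b_x^2)\,d\tau-(f-\tau_0)f'^2-\int_{f}^\infty Y^2dr\Big]dx,\qquad D(f)=\sup_b\mathcal D_f(b).$$

Extending $b$ by the value $f$ to smaller $\tau$ does not change $\mathcal D_f(b)$.

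**Proposition 1.** $\displaystyle\liminf_{\varepsilon\to0}\liminf_{K\to\infty}\liminf_{n\to\infty}\ I_{n,K}(f,\varepsilon)/c_K\ \ge\ D(f)+D(-f)$.

We first state the Hopf formula. A *path* is a bounded nondecreasing map from $[0,1)$ to positive semidefinite $2\times2$ matrices. Let $\mathfrak R$ be a Ruelle cascade with uniformly distributed overlap $\alpha\wedge\alpha'$. Let $g^U$ be a centred Gaussian field with covariance $U(\alpha\wedge\alpha')$. For a function $\lambda$ and a law $\nu$ on $\{\pm1\}^2$, set
$$\varphi(U,\lambda)=\mathbb E\log\int\sum_{z\in\{\pm1\}^2}e^{\beta g^U(\alpha)\cdot z-\frac{\beta^2}2z\cdot U(1^-)z+\lambda(z)}d\mathfrak R(\alpha),\qquad\varphi^\nu(U)=\inf_\lambda\Big\{\varphi(U,\lambda)-\int\lambda\,d\nu\Big\}.$$
Let $\xi(R)=\frac{\beta^2}2\sum_pR_p\cdot R_{p+1}$, with the entrywise scalar product.

**Theorem A** ([6, Theorems 1.1 and 2.4], in our normalization). *Each $\varphi^\nu$ is concave. Restrict the two-replica partition function by prescribing the empirical law of $(\sigma_i,\sigma_i')$ in each layer. Suppose these laws converge to $\nu_p$, and let $O_p=\int zz^{\mathsf T}d\nu_p$. Then $n^{-1}\mathbb E\log$ of the restricted sum converges to*
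$$\frac{\xi(O)}2+\inf_R\sup_U\Big\{\sum_p\pi_p\Big[\varphi^{\nu_p}(U_p)+\frac{\beta^2}2\int_0^1U_p\cdot R_p\Big]-\frac12\int_0^1\xi(R)\Big\},$$
*where $R$ and $U$ range over families of paths.*

Call $(\kappa,s)$ *admissible* if $0<s<q_*$, $\kappa=1$ on $[q_*,1]$, and the function $\hat\kappa=\frac12\kappa\mathbf 1_{[0,s)}+\kappa\mathbf 1_{[s,1]}$ is nondecreasing. Let $t(\ell)$ be the quantile function of $\hat\kappa$. With $t=t(\ell)$ and $u=\Gamma_\kappa(s)$, put
$$U(\ell)=\begin{pmatrix}t&t\wedge s\\t\wedge s&t\end{pmatrix},\quad R(\ell)=\begin{pmatrix}\Gamma_\kappa(t)&\Gamma_\kappa(t\wedge s)\\\Gamma_\kappa(t\wedge s)&\Gamma_\kappa(t)\end{pmatrix},\quad O=\begin{pmatrix}1&u\\u&1\end{pmatrix}.$$

**Lemma 1.** *Let $(\kappa_p,s_p)$ be admissible, and let attainable overlaps $u^{(n)}_p$ converge to $u_p=\Gamma_{\kappa_p}(s_p)$. Then*
$$\limsup_n\frac1n\mathbb E\log Z_2(\{u^{(n)}\})\le\sum_p\pi_p\Big[2\mathcal P(\kappa_p)-\frac{\beta^2}2\int(\Gamma_{\kappa_p}(t)-t)^2d\kappa_p\Big]-\frac{\beta^2}8\sum_pG_p,$$
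*where $G_p=|\nabla O_p|^2-\int_0^1|\nabla R_p|^2d\ell$ and $d\kappa_p$ is a signed measure of total mass one.*

*Proof.* Let $\nu_p$ be the centred law on $\{\pm1\}^2$ with correlation $u_p$. Multiply both replicas by the same uniformly random signs. This sends any pair with overlaps $u^{(n)}$ to fixed empirical laws, converging to the $\nu_p$, with probability at least $n^{-C}$. So polynomially many gauge images of that class cover all such pairs. By gauge invariance and Gaussian concentration, it suffices to bound the formula of Theorem A for these $\nu_p$.

Drop the index $p$ and take $\lambda(z)=\beta^2(1+sz_1z_2)$. After time $s$ the two fields have independent increments, and the cascade recursion is solved by $\Psi_\kappa(t,h_1)+\Psi_\kappa(t,h_2)$. Before time $s$ the fields coincide, and the recursion with parameter $\kappa/2$ is solved by $2\Psi_\kappa$. Thus $\varphi(U,\lambda)=2\Psi_\kappa(0,0)$.

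The two magnetizations are copies of $\Psi_\kappa'(t,X_t^\kappa)$ that agree until $s$ and are conditionally independent afterwards. This has two consequences. First, the mean Gibbs law of $z$ is $\nu$, so $\lambda$ attains the infimum defining $\varphi^\nu(U)$. Second, the derivative of $\varphi(\cdot,\lambda)$ at $U$ is $-\frac{\beta^2}2R$, by the usual formula for this derivative in terms of the conditional overlap [8].

The concave function $\varphi^\nu$ lies below $\varphi(\cdot,\lambda)-\int\lambda\,d\nu$ and touches it at $U$. Hence, for our choice of $R$, the supremum in Theorem A is attained at $U$.

For any $C^1$ function $g$, integration by parts gives
$$\int_0^1\big[g(t(\ell))+g(t(\ell)\wedge s)\big]d\ell=g(s)+\int g\,d\kappa .$$
Therefore $\int U\cdot R=2su+2\int t\,\Gamma_\kappa\,d\kappa$ and $|O|^2-\int|R|^2=2-2\int\Gamma_\kappa^2\,d\kappa$. We also have $\int\lambda\,d\nu=\beta^2(1+su)$ and $\mathcal P(\kappa)=\Psi_\kappa(0,0)-\frac{\beta^2}4(1-\int t^2d\kappa)$. Splitting $\xi$ as in (2) and collecting terms proves the lemma. ∎

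**Lemma 2.** *Let $\kappa=\zeta+k$, where $k=O(\delta)$ is supported within $O(\delta)$ of $q$ and $\int k=O(\delta^3)$. Put $y(t)=\int_t^1k$. Then*
$$\mathcal P(\kappa)=P+\frac{\beta^6w}2\int_0^1y^2\,dt+O(\delta^6),\qquad\|\Gamma_\kappa-\Gamma\|_\infty=O(\delta^3).$$

*Proof.* We have $y=O(\delta^2)$, $y(0)=O(\delta^3)$ and $\int|y|=O(\delta^3)$. Let $\mathcal G=\partial_t+\frac{\beta^2}2\partial_h^2+\beta^2\zeta\Psi'\partial_h$. Then $\mathcal G\Psi'=0$ and $\mathcal G\Psi''=-\beta^2\zeta\Psi''^2$.

Inserting $\tilde\Psi=\Psi+\frac{\beta^2}2y\Psi'^2$ into the equation for $\Psi_\kappa$ leaves the residual
$$\mathrm{Res}=\tfrac{\beta^4}2\,y\Psi''^2+\tfrac{\beta^6}2\,\kappa y^2\Psi'^2\Psi''^2+\beta^4ky\,\Psi'^2\Psi'' .$$
The difference $\Delta=\Psi_\kappa-\tilde\Psi$ vanishes at $t=1$ and solves
$$\partial_t\Delta+\tfrac{\beta^2}2\Delta''+\tfrac{\beta^2}2\kappa(\Psi_\kappa'+\tilde\Psi')\Delta'=-\mathrm{Res}.$$
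The drift has bounded $h$-derivatives. So $\Delta$ and each of its $h$-derivatives are $O(\int|y|)=O(\delta^3)$. The drift equals $\beta^2(\zeta+k)\Psi'+O(|y|+\delta^3)$, and Itô's formula along $X$ gives
$$\Delta(0,0)=\int_0^1\mathbb E\big[\mathrm{Res}+\beta^2k\,\Psi'\Delta'\big]dt+O(\delta^6).$$
We integrate the terms $\beta^4ky\Psi'^2\Psi''$ and $\beta^2k\Psi'\Delta'$ by parts, using $k=-y'$ and
$$\tfrac d{dt}\mathbb E[\Psi'^2\Psi'']=\beta^2\,\mathbb E\big[\Psi''^3-\zeta\Psi'^2\Psi''^2+2\Psi'\Psi''\Psi'''\big],$$
$$\tfrac d{dt}\mathbb E[\Psi'\Delta']=-\beta^4y\,\mathbb E[\Psi'\Psi''\Psi''']+O(\delta^3).$$
The boundary terms are $O(\delta^6)$, and the terms containing $\Psi'$ cancel up to $O(\delta^6)$. With (5) we obtain
$$\Delta(0,0)=\tfrac{\beta^2}2\int y+\tfrac{\beta^6}2\int y^2\,\mathbb E\chi_t^3+O(\delta^6).$$
Since $\tilde\Psi(0,0)=\Psi(0,0)$, $\int y=\int tk$, and $\mathbb E\chi_t^3$ is Lipschitz, the first claim follows.

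For the second claim, $\Gamma_\kappa'(t)=\beta^2\mathbb E\Psi_\kappa''(t,X_t^\kappa)^2$ and $\Psi_\kappa''=\Psi''+O(|y|+\delta^3)$. Let $F$ solve $\mathcal GF=0$ on $[0,t]$ with $F(t,\cdot)=\Psi''(t,\cdot)^2$. Then
$$\mathbb EF(t,X_t^\kappa)-\mathbb EF(t,X_t)=\beta^2\int_0^tk(r)\,\mathbb E[\Psi'F'(r,X_r^\kappa)]\,dr+O(\delta^3).$$
The last expectation is Lipschitz in $r$, so an integration by parts bounds the right side by $O(|y(t)|+\delta^3)$. Integrating in $t$ finishes the proof. ∎

*Proof of Proposition 1.*

**Step 1: joining two trial functions.** Take trial functions $b$ for $f$ and $\tilde b$ for $-f$, extended to all $\tau$. Set $a(x,\tau)=-\tilde b(x,-\tau)$. Choose $\Lambda_0>\max|f|$ so that $\{a,b\}=\{\tau,f\}$ for $|\tau|\ge\Lambda_0$. Restrict $\tau$ and $r$ to $[-\Lambda,\Lambda]$, with $\Lambda$ large.

For $r\ge f$, define $\Theta$ and $Y$ from $b$ as before, with $\tau_0=-\Lambda$ and upper limit $\Lambda$. For $r<f$, set $\Theta=-\Lambda+|\{\tau:a\le r\}|$ and $Y=-\int_{-\Lambda}^r(\Theta-r')dr'$. Put
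$$\mathcal D(a,b)=\iint(f'^2-a_x^2-b_x^2)\,d\tau\,dx-\iint Y^2dr\,dx,\qquad \mathcal J(x)=\int_{-\Lambda}^\Lambda(a+b-f)\,d\tau .$$
The function $\mathcal J$ does not depend on $\Lambda$. Direct computation gives
$$\int_{-\Lambda}^\Lambda(\Theta-r)\,dr=-\mathcal J,\qquad\mathcal D_f(b)+\mathcal D_{-f}(\tilde b)=\mathcal D(a,b)+2\int f'\mathcal J' .$$

We now remove $\mathcal J$. Let $\theta(\tau)$ decrease linearly from $1$ to $0$ on $[\Lambda_0,\Lambda_0+1]$ and be constant on either side. With $j=1+\max|\mathcal J|$ and $\Lambda'=\int_{-\Lambda}^\Lambda\theta$, replace
$$b\ \text{ by }\ b+(j-\mathcal J)\,\theta(\tau)/\Lambda',\qquad a\ \text{ by }\ a-j\,\theta(-\tau)/\Lambda' .$$
For large $\Lambda$ the new pair is monotone, and its $\mathcal J$ vanishes.

Let $\Lambda\to\infty$. The gradient part of $\mathcal D$ changes by $2\int f'\mathcal J'+o(1)$, because $b_x=f'$ for $\tau\le-\Lambda_0$. The function $Y$ stays bounded, with bounded support, and changes by $O(1/\Lambda)$ outside a strip $|r-f|=O(1/\Lambda)$.

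Finally, truncate $b$ at $\Lambda-\eta$ and $a$ at $\eta-\Lambda$, with $\eta$ small. We obtain a pair with
$$\mathcal J=0,\qquad-\Lambda<a<f<b<\Lambda\ \text{ with uniform margins},\tag{7}$$
and with $\mathcal D(a,b)$ arbitrarily close to $\mathcal D_f(b)+\mathcal D_{-f}(\tilde b)$ for the original trial functions. Fix this pair.

**Step 2: the order parameters.** The set $E_\varepsilon$ contains polynomially many attainable overlap vectors. By concentration and compactness, it suffices to apply Lemma 1 uniformly to
$$u_p=q+\delta(f(p/K)+g_p),\qquad|g_p|\le\varepsilon .$$
For small $g$, the triple $(a+g/2,\,b+g/2,\,f+g)$ at $x=p/K$ still satisfies (7). It defines functions $\Theta^g$ and $Y^g=Y+O(g)$. Set $s^g=q+\delta(f+g)$ and
$$\kappa^g(q+\delta r)=\zeta(q+\delta\,\Theta^g(r))\quad\text{for }|r|\le\Lambda,\qquad\kappa^g=\zeta\ \text{ elsewhere}.$$
Let $\ell_\pm=\zeta(q\pm\delta\Lambda)$. The function $\kappa^g$ is nondecreasing except for a drop from $\ell_+$ to $\ell_-$ at $s^g$. For large $K$ we have $\ell_+/2<\ell_-$, so $(\kappa^g,s^g)$ is admissible.

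Since $\mathcal J=0$, Lemma 2 applies, with $y(q+\delta r)=\rho\delta^2Y^g(r)+O(\delta^3)$. In particular $\Gamma_{\kappa^g}(s^g)=s^g+O(\delta^3)$. By continuity, some $g=g_p+O(\delta^2)$ makes this quantity equal to $u_p$. This defines $(\kappa_p,s_p)$.

By Lemma 2 and (6), the first sum in Lemma 1 equals
$$2KP+c_K\Big[\iint Y^2+O(\varepsilon)+o(1)\Big].\tag{8}$$

**Step 3: the gradient terms.** Let $\hat a_p(\tau)$ and $\hat b_p(\tau)$ be the values of $\Gamma_{\kappa_p}$ at $q+\delta(a+g/2)$ and at $q+\delta(b+g/2)$. The path $R_p$ has the following form.

- At the level $\ell=\frac12\zeta(q+\delta\tau)$, all four entries equal $\hat a_p(\tau)$.
- For $\ell_+/2<\ell<\ell_-$, all four entries equal $u_p$.
- For $\ell>\ell_-$, the off-diagonal entries equal $u_p$. At $\ell=\zeta(q+\delta\tau)$, the diagonal entries equal $\hat b_p(\tau)$.

Every entry not listed is independent of $p$ up to $O(\delta^3)$, by Lemma 2. The total coefficient of $(\nabla u_p)^2$ in $G_p$ is $2-4(\ell_--\ell_+/2)-2(1-\ell_-)=2(\ell_+-\ell_-)$. Hence
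$$G_p=2\delta\int_{-\Lambda}^\Lambda\big[(\nabla u_p)^2-(\nabla\hat a_p)^2-(\nabla\hat b_p)^2\big]\zeta'(q+\delta\tau)\,d\tau+O(\delta^6).$$
Here $\nabla\hat a=\delta(\nabla a+\nabla g/2)+O(\delta^3)$ and $\nabla a=O(\delta)$, and likewise for $b$. Using $\mathcal J=0$,
$$G_p=2\rho\delta^3\Big\{\int\big[(\nabla f)^2-(\nabla a)^2-(\nabla b)^2\big]d\tau+2\Lambda\nabla f\nabla g+\Lambda(\nabla g)^2\Big\}+O\big(\delta^6+\delta^4(\nabla g)^2\big).$$
The positive term $\Lambda(\nabla g)^2$ absorbs the last error. By (1), $\sum_p\nabla f\nabla g=O(\varepsilon/K)$. By Jensen's inequality, $K\sum_p(\nabla a)^2\le\int a_x^2\,dx$, and likewise for $b$. Therefore
$$\frac{\beta^2}8\sum_pG_p\ge c_K\Big[\iint(f'^2-a_x^2-b_x^2)-O(\varepsilon)-o(1)\Big].$$
Together with (3) and (8), this bounds the cost from below by $c_K[\mathcal D(a,b)-O(\varepsilon)-o(1)]$. ∎

## 4 An upper bound for the cost of a profile

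**Proposition 2.** *For every $\varepsilon>0$,* $\ \displaystyle\limsup_{K\to\infty}\limsup_{n\to\infty}\ I_{n,K}(f,\varepsilon)/c_K\le\mathcal I(f)$.

Join a foliation for $f$ to the reflection of one for $-f$. This gives a foliation $\Phi$ on $|t|\le\frac12$ that is constant at both ends and has $\Phi(\cdot,0)=f$. Set $Q_p(t)=q+\delta\Phi(p/K,t)$ and $q_\pm=Q_p(\pm\frac12)$. Extend $Q_p$ linearly to $[-1,1]$ so that it increases from $0$ to $q_*$, and let $V_p=Q_p'$.

We build two magnetization vectors whose squared norm in layer $p$ grows essentially like $Q_p(t)$, and which separate at $t=0$. To obtain the sharp constant, each site runs the martingale $M$ with a slightly random clock.

Define $\gamma_p$ by $\gamma_p(Q_p(t))=(AQ-Q)_p(t)$. It vanishes outside $[q_-,q_+]$. On that interval,
$$\gamma_p=O(\delta^3),\qquad\gamma_p'=\frac{(AV-V)_p}{V_p}=\frac{\Phi_{xxt}}{2K^2\Phi_t}+O(\delta^4).\tag{9}$$
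Put
$$\omega=1-\frac{\chi_{q_-}}{\beta^2\,\mathbb E\chi_{q_-}^3},\qquad T_p(s)=s+\omega\,\gamma_p(s).$$
For large $K$, the $T_p(s)$ form an increasing family of stopping times, equal to $s$ outside $[q_-,q_+]$. Set
$$\alpha_p(s)=\mathbb E\Big[\chi_{T_p(s)}\sqrt{T_p'(s)}\Big],\qquad e_p(s)=\beta^2\,\mathbb E\big[\chi^2_{T_p(s)}T_p'(s)\big],$$
$$\mathcal E=\beta^2\sum_p\pi_p\int_{-1}^1\alpha_p(Q_p)\sqrt{V_p\,\big(A[e(Q)V]\big)_p}\;dt .$$
In the next two lemmas $K$ is fixed and $n\to\infty$.

**Lemma 3.** *For every $\eta>0$ there are random $m^1,m^2\in[-1,1]^N$ with the following properties. Their empirical laws in each layer converge in probability to the law of $M_{q_*}$. Their overlaps $q_p(m^1,m^2)$ converge in probability to $\int_0^{Q_p(0)}e_p$. With probability tending to one, $\beta H(m^i)\ge n(\mathcal E-\eta)$ for $i=1,2$.*

*Proof.* The martingale $t\mapsto M_{T_p(Q_p(t))}$ has the form $\int\beta\chi\sqrt{T_p'V_p}\,dB$ for a Brownian motion $B$. Divide $[-1,1]$ into an even number of equal steps.

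We construct, step by step, an independent copy of this process at each site of $L_p$. Let $d_p^j\in\mathbb R^{L_p}$ be the vector of increments in step $j$, and let $v_p^j$ be the variance of one coordinate. Let $\hat d_p^1,\hat d_p^2,\dots$ be the Gram–Schmidt orthonormalization of these vectors. Let $J_{pp'}$ be the standard Gaussian block joining two adjacent layers. The first step uses independent noise.

Suppose $j$ steps have been made, revealing only the vectors $J_{pp'}\hat d_{p'}^{\,i}$ with $i<j$. Project each $J_{pp'}\hat d_{p'}^{\,j}$ onto the orthogonal complement of $\hat d_p^1,\dots,\hat d_p^{\,j}$. In adapted bases, these projections consist of disjoint sets of unrevealed matrix entries. Complete them by independent noise to standard Gaussian vectors $g_{pp'}\in\mathbb R^{L_p}$. These are independent of each other and of the past.

Use the coordinates of
$$g_p^{j+1}=(Av^j)_p^{-1/2}\sum_{p'}\big(A_{pp'}v_{p'}^j\big)^{1/2}g_{pp'}$$
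as the normalized increments of $B$ in step $j+1$, and sample the rest of the step from its conditional law. The site processes are then exactly independent, with the required laws. Let $m^1=\sum_jd^j$.

By orthogonality of martingale increments and the law of large numbers,
$$d_p^j=(|L_p|v_p^j)^{1/2}\hat d_p^{\,j}+o(\sqrt n).$$
The matrix of the quadratic form $H$ has bounded norm with high probability. The entries $\hat d_p^{\,j}\cdot J_{pp'}\hat d_{p'}^{\,j}$ are standard Gaussians, so they contribute $o(n)$. Hence
$$H(m^1)=\sum_p\sum_{j<k}(Av^j)_p^{1/2}\;d_p^k\cdot g_p^{j+1}+o(n).$$
By the martingale property, only $k=j+1$ contributes at order $n$. The limit of $\beta H(m^1)/n$ is a sum that converges to $\mathcal E$ as the mesh tends to zero.

To obtain $m^2$, restart every site from its state at $t=0$ and continue the same procedure, with independent noise in the first new step. Only one term of the sum is lost. The two continuations at each site are conditionally independent, which gives the overlap. ∎

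**Lemma 4.** *Let $P_*=P-\beta^2\int_0^{q_*}\bar\chi$ and $\eta>0$. There is a neighbourhood $\mathcal U$ of the law of $M_{q_*}$ such that the following holds with probability tending to one. For every $m\in[-1,1]^N$ whose layer empirical laws lie in $\mathcal U$, and every $z\in[-1,1]^N$,*
$$Z(m,z):=\sum_{\sigma:\ \max_p|q_p(\sigma-m,z)|\le\eta}e^{\beta H(\sigma)-\beta H(m)}\ \ge\ e^{n(KP_*-\eta)} .$$

*Proof.* Let $\mathcal B_k(m)$ be the set of $k$-tuples of configurations for which all $q_p(\sigma^i,m)$, and all $q_p(\sigma^i,\sigma^j)$ with $i\ne j$, lie within $1/k$ of $q_p(m,m)$. Put
$$F_k(m)=\frac1{kn}\log\sum_{\mathcal B_k(m)}e^{\beta\sum_i(H(\sigma^i)-H(m))}.$$

For one SK model, [9, Theorem 1] shows that the analogous quantity per spin is asymptotically at least $\mathrm{TAP}(\nu)$, uniformly in $m$. Here $\nu$ is the empirical law of $m$, and $\mathrm{TAP}$ is the continuous functional
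$$\mathrm{TAP}(\nu)=\inf_\kappa\Big\{\int\inf_h\big(\Psi_\kappa(q_\nu,h)-ah\big)\,d\nu(a)-\frac{\beta^2}2\int_{q_\nu}^1t\kappa\Big\},\qquad q_\nu=\int a^2d\nu,$$
where $\kappa$ ranges over distribution functions. The theorem is stated for small tolerances and many replicas. The lower bound passes to every $k$, since the quantity decreases when the tolerances shrink or $k$ is replaced by a multiple.

We bound $\mathrm{TAP}$ at the law of $M_{q_*}$. Use $M$ as a control in the stochastic representation of $\Psi_\kappa$ [4], and bound $\log2\cosh$ below by its tangent at $X_1$. This gives
$$\Psi_\kappa(q_*,h)-M_{q_*}h\ge\Psi(q_*,X_{q_*})-M_{q_*}X_{q_*}+\frac{\beta^2}2\int_{q_*}^1(\kappa-\zeta)\,\mathbb E[M_t^2\mid X_{q_*}]\,dt .$$
By Itô's formula,
$$\mathbb E\Psi(q_*,X_{q_*})=\Psi(0,0)+\tfrac{\beta^2}2\int_0^{q_*}t\zeta,\qquad\mathbb E M_{q_*}X_{q_*}=\beta^2\int_0^{q_*}(t\zeta+\bar\chi).$$
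With (4), it follows that $\mathrm{TAP}\ge P_*$ at this law.

Now interpolate on $\mathcal B_k(m)$ between the DBM and independent SK models on the layers, as in [1]. By (2), the SK covariance exceeds the DBM covariance. On the diagonal the excess is $O(n)$ uniformly in $k$, provided $\mathcal U$ is small enough in terms of $k$. Therefore $\mathbb EF_k(m)\ge KP_*-C/k$ for large $n$.

On $\mathcal B_k(m)$, the variance of $k^{-1}\sum_i(H(\sigma^i)-H(m))$ is $O(n/k)$. So $F_k(m)$ deviates from its mean by $\eta/4$ with probability at most $2e^{-ck\eta^2n}$. For large $k$ this allows a union bound over a $1/k$-net, in the supremum norm, of the allowed $m$. Such a net has at most $(Ck)^N$ points.

For a tuple in $\mathcal B_k(m)$, the matrix $(q_p(\sigma^i-m,\sigma^j-m))_{ij}$ has norm at most $7$. Hence at most $j_0=\lceil28(K+1)/\eta^2\rceil$ of the $\sigma^i$ satisfy $\max_p|q_p(\sigma^i-m,z)|>\eta/2$. It follows that
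$$e^{knF_k(m)}\le2^k\,e^{Cnj_0}\,Z'(m,z)^{k-j_0},$$
where $Z'$ is defined like $Z(m,z)$ with tolerance $\eta/2$. For large $k$ this proves the claim on the net. Moving $m$ by $1/k$ changes $H(m)$ by $O(n/k)$ and the constraints by at most $1/k$, which completes the proof. ∎

*Proof of Proposition 2.* Sum first over $\sigma'$ with $|q_p(\sigma'-m^2,m^1)|\le\eta$, and then over $\sigma$ with $|q_p(\sigma-m^1,\sigma')|\le\eta$. Such pairs have overlaps within $2\eta$ of $q_p(m^1,m^2)$.

We show below that $e_p=1+O(\delta^3)$. So these pairs lie in $E_\varepsilon$ when $K$ is large and $\eta$ is small. Lemmas 3 and 4, concentration and (3) give
$$\limsup_nI_{n,K}(f,\varepsilon)\le2\Big(K\beta^2\int_0^{q_*}\bar\chi-\mathcal E\Big).\tag{10}$$

It remains to expand $\mathcal E$. On $[q_-,q_+]$, let $F_1(s)=\mathbb E[\omega\chi_s]$ and $F_2(s)=\beta^2\mathbb E[\omega\chi_s^2]$. Then $F_1'=-\zeta F_2$. The choice of $\omega$ gives $F_2(q_-)=0$, so $F_2=O(\delta)$. It also gives
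$$F_1=\lambda+O(\delta),\qquad\mathbb E[\omega^2\chi_s]=\lambda+O(\delta),\qquad\lambda:=\bar\chi(q)-\frac1{\beta^4w}.$$
The conditional expectations of $\chi_s$ and $\chi_s^2$ given $X_{q_-}$ have two bounded derivatives in $s$. Taylor's formula and (9) yield
$$\alpha_p=\bar\chi+\gamma_pF_1'+\tfrac12\gamma_p'F_1-\tfrac\lambda8\gamma_p'^2+O(\delta^5),\qquad e_p=1+(\gamma_pF_2)'+O(\delta^5).$$
In particular $e_p-1=O(\delta^3)$. For $|t|\le\frac12$, the integrand of $\mathcal E$ is therefore
$$\alpha_pV_p\sqrt{1+\gamma_p'}+\tfrac12\bar\chi(Q_p)\,\big(A[(e-1)V]\big)_p+O(\delta^6).$$
Move $A$ onto $\bar\chi(Q)$, which it changes by $O(\delta^2)$, and substitute $s=Q_p(t)$. We get
$$\frac{\mathcal E}{\beta^2}-K\int_0^{q_*}\bar\chi=\sum_p\pi_p\int_{q_-}^{q_+}\Big[\frac{\bar\chi\gamma_p'}2-\frac{\gamma_p'^2}{8\beta^4w}+\Big\{\gamma_pF_1'+\frac{\gamma_p'F_1}2+\frac{\bar\chi(\gamma_pF_2)'}2\Big\}\Big]ds+O(\delta^5).$$
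The term in braces integrates to $\frac12\int\gamma_p(F_1'+\zeta F_2)=0$.

For the first term, let $\bar\zeta_p(t)$ be the average of $\zeta$ between $Q_p(t)$ and $Q_{p+1}(t)$. By (1) and (5), this term equals
$$\frac18\sum_p\int\bar\zeta_p\,\partial_t(\nabla Q_p)^2dt=-\frac18\sum_p\int(\nabla Q_p)^2\,\partial_t\bar\zeta_p\,dt=-\frac{\rho\delta^3}{8K}\Big[\iint\Phi_x^2\Phi_t+o(1)\Big].$$
By (6) and (9), the second term equals $-\frac{\rho\delta^3}{8K}\big[\iint\Phi_{xxt}^2/\Phi_t+o(1)\big]$.

The right side of (10) is thus $c_K[\mathcal A(\Phi)+o(1)]$. Taking the infimum over $\Phi$ concludes the proof. ∎

## 5 The two bounds coincide

The action has no evident convexity, so a gap between the two bounds has to be excluded. The key fact is that the Euler–Lagrange equations contain a multiplier $\tau(t)$ that is automatically increasing. A solution therefore provides both a foliation and a trial function.

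**Proposition 3.** *$S(f)\le D(f)$ for every $f\in\mathcal C$.*

*Proof.* For $y\in C[0,1]$, let $v[y]$ be the positive Neumann ground state of $-\partial_x^2+y$, normalized by $\int v=1$. It depends smoothly on $y$. On $0\le t\le T$ consider the system
$$\Phi_t=v=v[y],\qquad y_t=(\tau-\Phi)\,v,\qquad\tau(t)=\frac{\int v^3\Phi\,dx}{\int v^3\,dx},\tag{11}$$
with boundary conditions
$$\Phi(\cdot,0)=f,\qquad y(\cdot,T)=\Omega\,\Phi(\cdot,T)-\text{const},\qquad\Omega=\operatorname{osc}\Phi(\cdot,T).$$
The constant is chosen so that the ground state energy vanishes at time $T$. Since $\int y_tv^2dx=0$, this energy vanishes at all times, and so $v_{xx}=yv$.

A continuous solution is smooth, with leaves in $\mathcal C$. Indeed, $v$ gains two $x$-derivatives over $y$, and (11) is a smooth differential equation in $t$ in each space $C^j$. Below, constants $C$ depend only on $f$.

**Step 1: $\tau$ increases.** Differentiating $v_{xx}=yv$ gives $(-\partial_x^2+y)v_t=-y_tv$. Hence
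$$\tau'\int v^3=\int v^4-3\int v\,v_t\,y_t=\int v^4+3\int v_t\,(-\partial_x^2+y)\,v_t>0,$$
because the operator is nonnegative.

**Step 2: a bound uniform in $T$.** Let
$$e(t)=\int y^2v=\int\frac{v_{xx}^2}v,\qquad\mathcal L(t)=e(t)+\int\Phi_x^2v,\qquad W(t)=\int\big[2y\Phi_{xx}+(\tau-\Phi)\Phi_x^2\big].$$
Integration by parts in $x$ gives
$$W'=\mathcal L+e+\tau'\int\Phi_x^2 .\tag{12}$$
Since $|\tau-\Phi|\le\operatorname{osc}\Phi\le\|\Phi_x\|_2$, we have $W(T)\le-\Omega\|\Phi_x(T)\|_2^2\le-\Omega^3$. Thus
$$E:=\int_0^T\mathcal L\,dt+\Omega^3\le-W(0)\le C\big(1+\|y(0)\|_3\big).$$

By Cauchy–Schwarz, $|v_x|\le\sqrt e$ and $|v-1|\le\sqrt e$. So $\|\Phi_x\|_2$ grows at rate at most $\sqrt e$. Whenever $\|\Phi_x\|_2\ge1$ we have $\sqrt e\le2\mathcal L$: this is clear if $e\ge\frac14$, and otherwise $v\ge\frac12$. Consequently $\operatorname{osc}\Phi\le C+2E$ at all times.

The function $y(T)$ vanishes somewhere, so $|y(T)|\le\Omega^2$. Integrating $\partial_t|y|^3$ gives
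$$\|y(0)\|_3^3\le\Omega^6+3(C+2E)E .$$
Hence $E\le C(1+E^{2/3})$, and so $E\le C$.

**Step 3: existence.** Given any continuous $\Phi$, solve the equation for $y$ backwards from its terminal value. The ground state energy again stays zero. Since $\int v=1$, we have $\|y_t\|_1\le\operatorname{osc}\Phi$, so $\|y\|_1$ stays bounded.

The function $v_x/v$ vanishes at both ends and has derivative at most $y$. Thus $|v_x/v|\le\|y\|_1$. It follows that $v$, $v_x$ and $y_t$ are bounded, and the solution exists on all of $[0,T]$.

The map $\Phi\mapsto f+\int_0^tv$ is therefore continuous and compact. Rescale time to $[0,1]$ and regard $T$ as a homotopy parameter. At $T=0$ the map is constant, and Step 2 bounds all fixed points when $T$ ranges over a bounded interval. The Leray–Schauder theorem [14, Theorem 11.6] gives a solution for every $T$.

**Step 4: a good time.** Let $T\to\infty$. By Step 2 there is $t_1\in[\sqrt T,T]$ with $t_1\mathcal L(t_1)\le\eta:=C/\log T$. At that time $v\ge\frac12$, so
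$$\|y(t_1)\|_2^2+\|\Phi_x(t_1)\|_2^2\le2\eta/t_1,\qquad0\le\Phi(t_1)-f\le2t_1 .$$
By Cauchy–Schwarz, $(\Phi_{xx}(t_1)-f'')^2\le(\Phi(t_1)-f)\int_0^{t_1}y^2v\,dt$. Hence $\|\Phi_{xx}(t_1)\|_2^2\le Ct_1$, and $W(t_1)\to0$.

Keep $\Phi$ up to time $t_1$. Then flatten it linearly over a time $L=t_1/\sqrt\eta$, while its mean rises at unit speed. The additional action is at most $C(L\eta/t_1+t_1/L)\to0$. By (12),
$$S(f)\le\int_0^{t_1}\mathcal L+o(1)=-W(0)-\int_0^{t_1}e-\int_0^{t_1}\tau'\!\int\Phi_x^2+o(1).\tag{13}$$

**Step 5: the trial function.** By Step 1 we may set $\tau_0=\tau(0)$ and $b(x,\tau(t))=\Phi(x,t)$ for $t\le t_1$. For $\tau>\tau(t_1)$, set $b=\max\{\tau,\max_x\Phi(x,t_1)\}$. Then $\iint b_x^2=\int_0^{t_1}\tau'\int\Phi_x^2$.

For $t\le t_1$, equation (11) gives
$$Y(x,\Phi(x,t))=y(x,t_1)-y(x,t)+O(\eta/t_1).$$
Above the leaf $t_1$ we have $Y=O(\eta/t_1)$, and $Y$ vanishes above the maximum of that leaf. By Step 4, $\iint Y^2=\int_0^{t_1}e+o(1)$.

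Finally, (11) gives
$$\int_0^{t_1}\Phi\,\tau'\,dt=\big[\tau\Phi-\tfrac12\Phi^2-y\big]_0^{t_1}.$$
Differentiate in $x$, multiply by $2f'$ and integrate. The terms at $t_1$ are $o(1)$ by Step 4, and we obtain
$$\iint2f'b_x-\int(f-\tau_0)f'^2=-W(0)+o(1).$$
So $\mathcal D_f(b)$ equals the right side of (13), up to $o(1)$. ∎

*Proof of Theorem 1.* Propositions 1 and 2 place the lower and upper limits of $I_{n,K}/c_K$, as $\varepsilon\to0$, between $D(f)+D(-f)$ and $\mathcal I(f)$. Proposition 3 gives $\mathcal I(f)\le D(f)+D(-f)$. ∎

The same chain of inequalities proves the following.

**Corollary 1.** *$\mathcal I(f)=D(f)+D(-f)$ for every $f\in\mathcal C$.*

## 6 Small and large profiles

*Proof of Theorem 2.* By Corollary 1, it suffices to bound $S(\pm sf)$ from above and $D(\pm sf)$ from below. The two signs are treated identically. Adding a constant to $f$ does not change $\mathcal I$, so assume $f_0=0$.

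**Small $s$.** Let $\theta(x,t)$ be smooth on $t\ge0$, with leaves in $\mathcal C$, equal to $f$ at $t=0$ and to zero for large $t$. For small $s$, the function $t+s\theta$ is both a foliation and a trial function with $\tau_0=0$. Therefore
$$S(sf)\le s^2\iint(\theta_x^2+\theta_{xxt}^2)+O(s^3),$$
$$D(sf)\ge s^2\iint\Big[2f'\theta_x-\theta_x^2-\Big(\int_t^\infty\theta\Big)^2\Big]+O(s^3).$$
Consider $\theta=\sum_jf_je^{-t/(\pi j)}\sqrt2\cos(\pi jx)$. With $k=\pi j$, mode $j$ contributes $(\frac12k^3+\frac12k^3)f_j^2$ to the first integral and $(2k^3-\frac12k^3-\frac12k^3)f_j^2$ to the second. Both equal $k^3f_j^2$.

This $\theta$ and its derivatives decay faster than any power of $t$. A distant cutoff therefore changes both integrals arbitrarily little, which proves the first claim.

**Large $s$.** Fix a smooth convex function $B$ with $B(r)=0$ for very negative $r$ and $B(r)=r$ for large $r$, such that $B'$ is the fourth power of a smooth function. Then $B''^2/B'$ and $B'''^2/B'$ are bounded. For positive $\vartheta\in\mathcal C$, put
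$$\Phi(x,t)=sf+\sqrt s\,\vartheta\;B\Big(\frac{t-sf}{\sqrt s\,\vartheta}\Big).$$
On a sufficiently long time interval, $\Phi$ runs from $sf$ to a constant. It becomes a foliation after an arbitrarily small constant is added to its speed. It is also a trial function.

Take the argument of $B$ as the integration variable. This gives
$$S(sf)\le s^{5/2}\int\big(c_1f'^2\vartheta+c_2f'^4\vartheta^{-3}\big)+o(s^{5/2}),$$
$$D(sf)\ge s^{5/2}\int\big(c_3f'^2\vartheta-c_4\vartheta^5\big)+o(s^{5/2}).$$
Here $c_1=\int B'(1-B')^2$, $c_2=\int B'''^2/B'$ and $c_3=\int B'(1-B')>0$. The finite constant $c_4$ comes from $\int Y^2$ and depends only on $B$.

Choose $\vartheta=c_0(f'^2+\eta)^{1/4}$ with $c_0>0$ and $c_4c_0^4<c_3$. Letting $\eta\to0$ proves the second claim. ∎

## 7 Conclusions

For a balanced DBM in zero field, we determined the cost of smooth overlap profiles of amplitude $1/K$ around points of positive Parisi density. The temperature and the reference overlap enter only through the two scales $\delta$ and $c_K$.

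The variable that makes the problem local is the whole family of leaves $\Phi(x,t)$, which describes how the hierarchy of states is reparametrized from layer to layer. Eliminating all leaves but one produces a non-local rate function. Its quadratic part has the exponent $3$ of Gaussian replica theory, and it dominates the power $5/2$ for small profiles. The exponent $5/2$ takes over for large ones.

Several questions remain open. We have not treated external fields, the endpoints $q=0$ and $q=q_*$, or arrays of layers in more than one dimension. The speed $n/K^4$ suggests that typical overlap fluctuations become nonlinear at depth $K\approx n^{1/4}$. Proving this would require estimates uniform in the width and the depth.
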